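# Query Complexity of Bayesian Private Learning under Noisy Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner locates a uniformly random point of the unit interval to accuracy $\varepsilon$ using comparison queries. An adversary sees each query through Gaussian noise of standard deviation $\sigma$, and must not attain accuracy $\delta$ with probability above $1/L$. How much noise does it take to help the learner, and how should she exploit it?

Put $T=\log_2(1/\varepsilon)$. For $\sigma\ge T^{-O(1)}$, we show that the query complexity has order $T\min\{L,\,1+L\delta M\}$, where
$$M=\frac{\ln T}{4\ln\left(1+\frac{\pi}{2}\sigma\sqrt{\ln T}\right)},$$
and that the leading constant is one away from the transitions between regimes. When $\delta$ and $L$ are fixed, no fixed amount of noise helps, to first order. When the privacy requirement is strong, any fixed amount of noise can lower the complexity from order $1/\varepsilon$ to order $T\ln T/\ln\ln T$. For weak noise we find the exact budget at which privacy first becomes possible. We also prove a lower bound for every additive noise law, and exhibit a law that attains it.

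*Keywords*: private active learning, partial observation, moment matching, deconvolution.

## 1 Introduction

How blurred must an eavesdropper's view be before the person being watched gains from it? In Bayesian Private Learning, an adversary who sees the queries exactly forces the learner to pay for $L$ searches in order to obtain privacy level $L$ (Xu, 2019). Xu also introduced a variant in which the adversary sees the queries through additive noise. He proved a lower bound for it that deteriorates as the noise grows. The best upper bound for this variant has remained the one that ignores the noise.

Two effects compete. An accurate learner places many queries almost on top of the target, so the adversary can average the noise away. On the other hand, the learner can surround these queries with decoys, arranged so that their blurred image does not depend on the target. We show that the two effects balance at an explicit length scale $1/M$, which is much smaller than $\sigma$. To hide the target in a region, the learner must pay for one search per length $\max\{\delta,1/M\}$ of that region.

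### 1.1 The Model

We use the additive noise model of Xu (2019, Section 8.3). The *target* $X^*$ is uniform on $[0,1)$. The learner submits queries $Q_1,\dots,Q_n\in[0,1]$ and receives responses $R_i=\mathbb I(X^*\le Q_i)$. Each query is a function of the earlier responses and a private random seed. Her final estimate $\widehat X$ is a function of all responses and the seed. The adversary knows the strategy and sees, in order,
$$U_i=Q_i+\sigma Z_i,\qquad i=1,\dots,n.$$
The $Z_i$ are independent standard normal variables, independent of the target and the seed.

**Definition 1.** A strategy is *$\varepsilon$-accurate* if $|\widehat X-X^*|\le\varepsilon/2$ almost surely. An adversary estimator $\widehat X^a$, possibly randomized, *succeeds* if $|\widehat X^a-X^*|\le\delta/2$. A strategy is *$(\delta,L)$-private*, for $L\in\mathbb N$, if no adversary estimator succeeds with probability above $1/L$. The *query complexity* $N_\sigma(\varepsilon,\delta,L)$ is the least $n$ for which some strategy has both properties.

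### 1.2 Notation and Convention

All limits are as $\varepsilon\to0$, and $\sigma,\delta,L$ may depend on $\varepsilon$. Logarithms written $\log$ have base 2. We put
$$T=\log(1/\varepsilon),\qquad \Lambda=\ln T,\qquad b=\sigma\sqrt\Lambda .$$
The noise density is $\varphi$, and $p_\nu=\nu*\varphi$ is the density of the observation of a query drawn from $\nu$. The circle is $\mathbb R/2\pi\mathbb Z$. In the proofs, $\gamma\in(0,1/10)$ is a constant that is sent to zero last.

## 2 Main Result

Define the adversary's *resolution* as
$$M=\frac{\Lambda}{4\ln(1+\pi b/2)}.$$
There are two regimes. Each has an associated probability density $\rho$ on $(0,1)$.

| Regime | Condition | Resolution | $\rho(x)$ |
|---|---|---|---|
| weak noise | $b\to0$ and $\sigma\ge T^{-O(1)}$ | $M\sim\sqrt\Lambda/(2\pi\sigma)$ | $1$ |
| strong noise | $b\to\infty$ and $\sigma\le T^{o(1)}$ | $M\sim\Lambda/(4\ln b)$ | $1/(\pi\sqrt{x(1-x)})$ |

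In both regimes $M\to\infty$ and $M\le T^{O(1)}$. Every fixed $\sigma>0$ is strong, with $M\sim\ln T/(2\ln\ln T)$. Let
$$F_0(t)=\int_{-t/2}^{t/2}\Big(\frac{\sin\pi y}{\pi y}\Big)^2dy,\qquad F(t)=\int_0^1F_0(t\rho(x))\,dx .$$
The function $F$ is increasing, with $F(t)\sim t$ as $t\to0$ and $F(t)\to1$ as $t\to\infty$.

A blind guess succeeds with probability $\delta$, so privacy requires $L\delta\le1$. We assume throughout that $\limsup L\delta<1$.

**Theorem 1 (Query Complexity under Noisy Observation).** *Suppose that the noise is weak or strong.*

1. *Upper bound:*
$$N_\sigma(\varepsilon,\delta,L)\le(1+o(1))\min\Big\{L,\ \big(1+\sqrt{L\delta M}\big)^2\Big\}\,T .$$
2. *Lower bound:*
$$N_\sigma(\varepsilon,\delta,L)\ge(1-o(1))\max\big\{1,\ L\,F(\delta M)\big\}\,T .$$

**Corollary 1.** *Let $P=\min\{L,\,1+L\delta M\}$. For every $\sigma\ge T^{-O(1)}$, we have $N_\sigma(\varepsilon,\delta,L)=\Theta(PT)$. If the noise is weak or strong, and each of $\delta M$ and $L\delta M$ tends to $0$ or $\infty$, then*
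$$N_\sigma(\varepsilon,\delta,L)\sim PT .$$

To illustrate, fix any $\sigma>0$. If $\delta$ and $L$ are also fixed, then $N_\sigma\sim LT$, exactly as without noise. Now take $\delta=8\varepsilon$ and $L=\lfloor1/(2\delta)\rfloor$. The noiseless complexity has order $1/\varepsilon$ (Xu, Xu and Yang, 2021), whereas
$$N_\sigma(\varepsilon,\delta,L)\sim\frac{T\ln T}{4\ln\ln T}.$$

The next theorem looks inside the transition where $\delta M$ is of order one. It identifies the price of having any privacy at all.

**Theorem 2 (The Threshold for Privacy).** *Suppose that the noise is weak and $\delta M\to t\in(0,\infty)$. Fix $\eta>0$, and put*
$$\kappa=1+\sin\big(\pi\min\{t,1/2\}\big).$$

1. *Against any $\varepsilon$-accurate strategy with at most $(\kappa-\eta)T$ queries, the adversary can succeed with probability $1-o(1)$.*
2. *Some $\varepsilon$-accurate strategy with at most $(\kappa+\eta)T$ queries holds her success probability to $1/2+o(1)$.*

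## 3 Motivating Applications

In the pricing example of Tsitsiklis, Xu and Xu (2018), a firm tests prices while a competitor watches. The competitor may know the test prices only through imprecise customer reports. Theorem 1 says that this imprecision is a weaker defense than its size suggests, since the adversary resolves distances of order $1/M\ll\sigma$.

Alternatively, an intermediary may deliberately perturb a log of queries before publishing it. The noise law is then a design choice, and Section 9.1 determines how much can be gained by choosing it well.

## 4 Related Literature

Tsitsiklis, Xu and Xu (2018) formulated private sequential learning. They proposed Replicated Bisection, which runs $L$ translated copies of one search. Xu (2019) proved that its cost of about $LT$ queries is optimal for fixed $\delta$ and $L$. Xu, Xu and Yang (2021) sharpened the noiseless complexity to $\log\frac1{L\delta}+L\log\frac\delta\varepsilon+O(L)$. That paper and Sun and Zhou (2026) also study noise in the *responses*, with the adversary still seeing the queries exactly.

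The closest result, and the only one we know for our model, is Theorem 3 of Xu (2019). For fixed parameters it gives
$$N_\sigma\ge\big(\tfrac12-\Phi(-\delta/\sigma)-o(1)\big)LT,$$
where $\Phi$ is the normal distribution function. The coefficient is always below $1/2$, and has order $\delta/\sigma$ for large $\sigma$. Corollary 1 replaces it by $1$. We take two ideas from that paper: accuracy forces many queries near the target, and the adversary should sample in proportion to the queries.

The order of $M$ is known in a different role. Ma, Wu and Yang (2024) determined, up to constants, how many atoms are needed to approximate a Gaussian mixture whose mixing law has bounded support. At error $T^{-1/2}$ their answer has order $M$. Our learner needs more than few atoms. She needs an atom of large mass at a prescribed point, with most of the remaining mass nearby, and these points change as she searches.

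The analytic tools are classical. Moment matching is the standard way to make mixtures indistinguishable. The smoothing of a periodic comb underlies the trapezoidal rule (Trefethen and Weideman, 2014), and our changes of variable follow Kosloff and Tal-Ezer (1993) and Hale and Trefethen (2008). The adversary uses a deconvolution kernel (Stefanski and Carroll, 1990), with a logarithmic transform in the spirit of Catoni (2012). The privacy proof bounds the maximal leakage (Issa, Wagner and Kamath, 2020).

## 5 Proof Overview

Suppose that the noise is weak. Gaussian noise damps the angular frequency $\omega$ by $e^{-\sigma^2\omega^2/2}$. With about $T$ observations, this frequency is visible when the damping factor is well above $T^{-1/2}$, that is, up to $\omega\approx2\pi M$.

A comb of equally weighted points with spacing just below $1/M$ therefore looks like Lebesgue measure, wherever it is placed. The learner slides such a comb so that one tooth lies on the query she wants to make. Covering a region of length $L\delta$ takes about $L\delta M$ teeth. Section 6 localizes the comb and keeps it inside $[0,1]$ by building it on a circle and folding the circle onto the interval.

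Conversely, the adversary can estimate the density of the queries after smoothing by any kernel made of visible frequencies. The Fejér kernel is nonnegative and has height $M$, and sampling from the smoothed density gives the matching bound in Section 7. For strong noise, both arguments work in the variable $\arccos(1-2x)$.

## 6 The Upper Bound

Replicated Bisection uses at most $L(T+2)$ queries. Given its queries, the posterior of $X^*$ is invariant under shifts by $1/L$ modulo one, so it is private when $\delta<1/L$. It remains to prove the bound $(1+o(1))(1+\sqrt{L\delta M})^2T$.

### 6.1 Masks

Put $\zeta=\sigma T^{-3}$ and
$$e_q(u)=\sup_{|y-q|\le\zeta}|\varphi(u-y)-\varphi(u-q)| .$$

**Definition 2.** A probability measure $\mu$ *masks* a probability measure $\nu$ *at* $q$ if, for each fixed $s\ge2$ and all small $\varepsilon$,
$$\|p_\nu/p_\mu-1\|_s\le T^{-1/2-\gamma},\qquad\|e_q/p_\mu\|_s\le T^{-2}. \tag{1}$$
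The norms are those of $L^s(p_\mu(u)\,du)$. For a family of such triples, (1) is required to hold uniformly.

The definition is unchanged if the line is translated, or if the line and $\sigma$ are rescaled together.

We fold the circle onto $[0,1]$ by an even trigonometric polynomial $\psi$ that increases from $0$ to $1$ on $[0,\pi]$. For strong noise, let $\psi(v)=(1-\cos v)/2$. For weak noise, let
$$\psi(v)=\frac{\int_0^vH(\sin w)\,dw}{\int_0^\pi H(\sin w)\,dw},\qquad H(y)=\int_0^y(1-z^2)^k\,dz .$$
As $k\to\infty$, $H(y)/H(1)\to1$ for $y\in(0,1]$. We can therefore fix $k=k(\gamma)$ so that
$$|\psi'|\le(1+\gamma)/\pi,\qquad\psi(\pi/2)=1/2,\qquad\psi'(\pi/2)\ge1/\pi. \tag{2}$$

**Lemma 1 (Matching Moments).** *Suppose that the noise is weak or strong and $|\ln\sigma|=o(\Lambda)$. Let $K=\lceil2(1+3\gamma)M\rceil$. Let $\tilde\nu$ and $\tilde\mu$ be probability measures on the circle that agree on trigonometric polynomials of degree at most $K$. Suppose that $\tilde\mu$ dominates a fixed positive multiple of the uniform measure. Then the image of $\tilde\mu$ under $\psi$ masks the image of $\tilde\nu$ at every $q\in[0,1]$.*

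The proof is in Appendix A.1. We use the lemma to construct masks that leave room for a large atom.

**Proposition 1.** *Fix $\ell>0$, and suppose that the noise is weak or strong. The unit interval can be divided into $J\le(1+o(1))M/\ell$ intervals, called cells, with the following property. Each cell $I$ has a probability measure $\mu_I$ on $[0,1]$, and each $q\in I$ has a probability measure $\nu_q$ on $[0,1]$, such that $\mu_I$ masks $\nu_q$ at $q$ and*
$$\nu_q(\{q\})\ge1/c,\qquad c=\big(1+\sqrt{(1+3\gamma)\ell}\,\big)^2+\gamma+o(1).$$

*Proof.* First suppose that $|\ln\sigma|=o(\Lambda)$. Divide $[0,\pi]$ into $J=\lceil M/\ell\rceil$ equal arcs, and let the cells be their images under $\psi$.

We use Selberg's majorant (Montgomery, 1994, Chapter 1). For an arc of length $2\pi\lambda$ and an integer $d\ge1$, it is a trigonometric polynomial of degree less than $d$ that majorizes the indicator of the arc and has mean $\lambda+1/d$.

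Take $K$ as in Lemma 1, $d=\lceil\sqrt{2JK}\rceil$ and $D=K+d$. Let $w$ be the majorant for the arc of $I$, plus the constant $\gamma/D$. Its mean is $c/D$, where
$$c=(K+d)\Big(\frac1{2J}+\frac1d\Big)+\gamma .$$
Since $K/(2J)\to(1+3\gamma)\ell$, this $c$ has the stated form.

Let $\tilde\mu$ have density $Dw/c\ge\gamma/c$ with respect to the uniform measure. For $q=\psi(v)$ with $v$ in the arc, let $\tilde\nu$ put mass $w(v_m)/c$ at each point $v_m=v+2\pi m/D$, $0\le m<D$.

Averaging over $D$ equally spaced points gives the exact mean of any trigonometric polynomial of degree less than $D$. Apply this to $w(v)e^{ijv}$ for $|j|\le K$. It shows that $\tilde\nu$ is a probability measure and agrees with $\tilde\mu$ up to degree $K$. Its mass at $v$ is at least $1/c$. By Lemma 1, the images under $\psi$ serve as $\mu_I$ and $\nu_q$.

The remaining case is weak noise with $\sigma<1/\Lambda$. Divide $[0,1]$ into $B=\lceil1/(\sigma\Lambda)\rceil$ equal blocks. Rescaling a block to unit length gives a noise level in $[1/\Lambda,2/\Lambda]$. This noise is weak, and its resolution is $(1+o(1))M/B\to\infty$. Apply the construction in each block. ∎

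### 6.2 The Masked Bisection Strategy

Take $\gamma$ so small that $(1+\gamma)L\delta\le1$, and put
$$G=\lceil(1+\gamma)L\delta J\rceil\le J,\qquad T_0=\lceil\log(1/\zeta)\rceil=O(\Lambda).$$

*Phase 1: choosing the cells.* Divide the cells into consecutive runs, each with between $G$ and $2G-1$ cells. The learner finds the target's run by bisection. She then queries every cell boundary in that run, which tells her the true cell. With padding, this takes $\lceil\log J\rceil+2G$ queries, and these depend only on the run. She picks $\mathcal S$ uniformly among the sets of $G$ cells in the run that include the true cell.

*Phase 2: masked search.* She visits the cells of $\mathcal S$ from left to right. For each she submits $T_0$ short batches of $\lceil\sqrt T\rceil$ queries, and then one long batch of $\lceil cT+T^{2/3}\rceil$ queries. For a false cell $I$, all these queries are independent draws from $\mu_I$.

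For the true cell, she first assigns to each query an independent coin with heads probability $1/c$. She conditions the coins on the event $\mathcal E$ that every short batch has a head and the long batch has at least $T$ heads. A union bound and Chebyshev's inequality give $\mathbb P(\mathcal E)\to1$.

At the start of each batch, let $q$ be the midpoint of her current bisection interval. This interval is initially the whole cell.

- On tails, she draws a query from $\nu_q$ with mass $1/c$ removed at $q$ and the remainder normalized. She ignores the response.
- On heads in a short batch, she queries $q$. The batch thus performs one bisection step.
- On heads in the long batch, she makes the next bisection query. This query is within $\zeta$ of $q$.

The final interval has length at most $\varepsilon$, so its midpoint is an $\varepsilon$-accurate estimate. The total number of queries is $(1+o(1))GcT$.

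### 6.3 Privacy

The following lemma is proved in Appendix A.2.

**Lemma 2.** *Fix $s\ge2$. Let $\xi_1,\dots,\xi_m$ be independent, with $m=O(T)$, $|\mathbb E\xi_i-1|\le T^{-2}$ and $\|\xi_i-1\|_s\le2T^{-1/2-\gamma}$. Then $\|\prod_i\xi_i-1\|_s=O(T^{-\gamma})$.*

**Proposition 2.** *Masked Bisection is $(\delta,L)$-private for all small $\varepsilon$.*

*Proof.* Reveal $\mathcal S$ to the adversary. The observations of Phase 1 then carry no further information. Let $p(u\mid x,\mathcal S)$ be the density of the observations of Phase 2 when $X^*=x$. Let $p_{\mathcal S}(u)$ be the product density that would result if every cell of $\mathcal S$ were treated as false.

For the $i$th query of the true cell $I$, let $q(i)$ be the midpoint used in its batch. On $\mathcal E$, this point depends only on $x$. Given the coins, the observations are independent, and the density of an observation on heads is at most $\varphi(u_i-q(i))+e_{q(i)}(u_i)$. We average over the coins and drop the restriction to $\mathcal E$. This gives
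$$p(u\mid x,\mathcal S)\le\frac{p_{\mathcal S}(u)}{\mathbb P(\mathcal E)}\prod_i\xi_i,\qquad\xi_i=\frac{p_{\nu_{q(i)}}(u_i)+e_{q(i)}(u_i)}{p_{\mu_I}(u_i)} .$$

Under $p_{\mathcal S}$, the $\xi_i$ satisfy the hypotheses of Lemma 2, by (1). The product depends on $x$ only through its cell and its first $T_0$ bisection steps. So there are at most $G2^{T_0}=T^{O(1)}$ different products. Bounding their largest deviation from $1$ by the $\ell^s$ norm of the deviations, we obtain
$$\int\sup_xp(u\mid x,\mathcal S)\,du\le\frac{1+(G2^{T_0})^{1/s}\,O(T^{-\gamma})}{\mathbb P(\mathcal E)}=1+o(1), \tag{3}$$
provided that $s$ is a large enough constant. The supremum is over $x$ in the cells of $\mathcal S$.

It suffices to consider deterministic estimators. For each $(\mathcal S,u)$, such an estimator succeeds on a set of targets of length at most $\delta$. In a run of $G'$ cells there are $\binom{G'}G$ sets $\mathcal S$, and each is chosen with probability $1/\binom{G'-1}{G-1}$ when it contains the target. The product of these two numbers is $G'/G$. By (3), the success probability is at most
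$$(1+o(1))\,\delta\sum_{\text{runs}}\frac{G'}G=(1+o(1))\frac{\delta J}G\le\frac{1+o(1)}{(1+\gamma)L}<\frac1L .\qquad∎$$

To finish the upper bound, pass to a subsequence on which $L\delta M\to\ell_0\in[0,\infty]$.

If $\ell_0<\infty$, take $\ell=(1+\gamma)\ell_0+\gamma$. Then $G=1$ eventually, and the limit of $c$ approaches $(1+\sqrt{\ell_0})^2$ as $\gamma\to0$.

If $\ell_0=\infty$, then $Gc\le(1+\gamma+o(1))(c/\ell)L\delta M$. Let $\ell\to\infty$ and $\gamma\to0$. This proves the first part of Theorem 1.

## 7 The Lower Bound

For almost every seed, each response sequence corresponds to a set of targets of measure at most $\varepsilon$. Hence $n\ge T$. We now prove that $n\ge(1-o(1))LF(\delta M)T$.

### 7.1 Localized Query Complexity

We need a high-probability form of the localization lemma of Xu (2019). Put $r=2^{-\lceil\sqrt T\rceil}$ and $T'=\lfloor T-3\sqrt T\rfloor$.

**Lemma 3.** *Under any $\varepsilon$-accurate strategy, with probability $1-o(1)$, at least $T'$ queries lie within $r$ of $X^*$.*

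*Proof.* Fix the seed, and condition on the dyadic interval $C$ of length $r$ that contains $X^*$. The responses to queries outside $C$ are then determined. Thus the string of responses to queries inside $C$ determines $\widehat X$. There are fewer than $2^{T'}$ strings of length less than $T'$, and each accounts for a set of targets of measure at most $\varepsilon$. Their total conditional probability is at most $2^{T'}\varepsilon/r\le2^{1-2\sqrt T}$. ∎

### 7.2 Functions the Adversary Can Estimate

In the rest of this section, $K=\lfloor2(1-3\gamma)M\rfloor$.

**Lemma 4.** *For small $\varepsilon$, there are an increasing bijection $\theta:[0,1]\to[0,\pi]$ and real functions $h_0,\dots,h_K$ such that*
$$\mathbb E\,h_j(q+\sigma Z)=\cos(j\theta(q)),\qquad|h_j|\le T^{1/2-\gamma}.$$
*Moreover, $\theta'\to\pi\rho$ uniformly on compact subsets of $(0,1)$.*

*Proof.* For weak noise, take $\theta(q)=\pi q$ and $h_j(u)=e^{\pi^2\sigma^2j^2/2}\cos(\pi ju)$. The prefactor is at most $T^{(1-3\gamma)^2/2+o(1)}$.

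For strong noise, put $\omega=1/b$ and define $\theta$ by
$$\cos\theta(q)=\frac{\sin(\omega(1-2q))}{\sin\omega}.$$
Since $\omega\to0$, $\theta$ and its derivative converge to those of $\arccos(1-2q)$ on compact subsets of $(0,1)$.

The $j$th Chebyshev polynomial is bounded by $(2y)^j$ on $[-y,y]$ when $y\ge1$. Hence $\cos(j\theta(q))$ extends to a trigonometric polynomial in $2\omega q$ that is bounded by $(2/\sin\omega)^j$. That is,
$$\cos(j\theta(q))=\sum_{|m|\le j}a_me^{2im\omega q},\qquad|a_m|\le(2/\sin\omega)^j .$$
Let $\chi$ be the characteristic function of the noise, and set
$$h_j(u)=\sum_{|m|\le j}\frac{a_m\,e^{2im\omega u}}{\chi(2m\omega)}.$$
This function is real and has the required mean. Also,
$$\ln|h_j|\le\ln(2K+1)+K\ln\frac2{\sin\omega}+\max_{|y|\le2K\omega}\ln\frac1{|\chi(y)|}. \tag{4}$$
The middle term is $(1-3\gamma+o(1))\Lambda/2$. The last term is $2K^2/\Lambda$. Since $K=o(\Lambda)$, the first and last terms are $o(\Lambda)$. ∎

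### 7.3 Deconvolved Proportional Sampling

For $v\in[0,\pi]$, define
$$f(v,u)=\frac1\pi\sum_{|j|<K}\Big(1-\frac{|j|}K\Big)\cos(jv)\,h_{|j|}(u),\qquad k(v,q)=\mathbb Ef(v,q+\sigma Z).$$
By Lemma 4, $k$ is a sum of two Fejér kernels:
$$k(v,q)=\mathcal F(v-\theta(q))+\mathcal F(v+\theta(q)),\qquad\mathcal F(v)=\frac{\sin^2(Kv/2)}{2\pi K\sin^2(v/2)}. \tag{5}$$
Thus $k\ge0$ and $\int_0^\pi k(v,q)\,dv=1$. The triangle inequality and the orthogonality of the cosines give
$$|f|\le KT^{1/2-\gamma}/\pi,\qquad\int_0^\pi f(v,u)^2\,dv\le KT^{1-2\gamma}/\pi. \tag{6}$$

The adversary would like to sample in proportion to $S(v)=\sum_ik(v,Q_i)$, whose integral is $n$. She uses the following substitute.

**Definition 3.** Put $\tau=KT^{1-\gamma}$ and
$$\widehat S(v)=-\tau\sum_{i=1}^n\ln\big(1-f(v,U_i)/\tau\big),\qquad W(v)=(\widehat S(v)-\tau)_+ .$$
The *deconvolved proportional-sampling estimator* draws $\hat v$ with density proportional to $W$, or arbitrarily if $W\equiv0$. It reports $\widehat X^a=\theta^{-1}(\hat v)$.

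By (6), $|f|/\tau\le1/2$ for small $\varepsilon$, so the logarithms are defined. The estimator uses neither the learner's strategy nor the order of the queries.

**Lemma 5.** *For any $n$, any fixed queries, and any interval $B\subset[0,\pi]$,*
$$\mathbb P(\hat v\in B)\ge\frac1n\Big((1-2T^{-\gamma/2})\int_BS\;-\;2\tau|B|\Big).$$

*Proof.* By independence,
$$\mathbb E\,e^{(S-\widehat S)/\tau}=e^{S/\tau}\prod_i\big(1-k(v,Q_i)/\tau\big)\le1 .$$
Since $y_+\le e^y$, we have $\mathbb E(S-\widehat S)_+\le\tau$. Therefore
$$\mathbb E\,(S(v)-W(v))_+\le2\tau. \tag{7}$$

Next we bound the normalizing constant. Let $V=\sum_if(v,U_i)^2$ and $\Delta=\sum_if(v,U_i)-S$, so that $\mathbb E\Delta^2\le\mathbb EV$. For $|y|\le1/2$ we have $-\ln(1-y)\le y+y^2$. Hence
$$W\le S+V/\tau+(\Delta-\tau)_+\le S+(V+\Delta^2)/\tau .$$
By (6), the integral of $(V+\Delta^2)/\tau$ has mean at most $nT^{-\gamma}$. By Markov's inequality, the event $\mathcal A=\{\int_0^\pi W\le(1+T^{-\gamma/2})n\}$ has probability at least $1-T^{-\gamma/2}$. Using (7),
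$$\mathbb P(\hat v\in B)\ge\frac{\mathbb E\big[\mathbb I_{\mathcal A}\int_BW\big]}{(1+T^{-\gamma/2})n}\ge\frac{\mathbb P(\mathcal A)\int_BS-2\tau|B|}{(1+T^{-\gamma/2})n},$$
which implies the claim. ∎

### 7.4 Completing the Proof of the Lower Bound

Put $\delta'=\min\{\delta,1/(\gamma M)\}$, so that $\delta'\to0$ and $\delta'M$ is bounded. For $x\in[\gamma,1-\gamma]$, define
$$B_x=\theta\big([x-\delta'/2,\,x+\delta'/2]\big),\qquad g(x)=F_0\big((1-3\gamma)\delta'M\rho(x)\big).$$
Uniformly in this range of $x$, $g(x)$ has order $\delta'M$.

Suppose that $|q-x|\le r$. The substitution $y=K(v-\theta(q))/(2\pi)$ maps $B_x$ to an interval of length $(1-3\gamma+o(1))\delta'M\rho(x)$. Its midpoint is $K\cdot(o(\delta')+O(r))=o(1)$. By (5) and $|\sin z|\le|z|$,
$$k(v,q)\,dv\ge\Big(\frac{\sin\pi y}{\pi y}\Big)^2dy .$$
The function on the right is bounded and Lipschitz. It follows that
$$\int_{B_x}k(v,q)\,dv\ge g(x)-o(\delta'M)=(1-o(1))g(x).$$
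Also $\tau|B_x|=O(T^{1-\gamma}\delta'M)=o(Tg(x))$.

The noise is independent of the target and the queries, so Lemma 5 applies conditionally on both. If $X^*=x$ and the event of Lemma 3 holds, the adversary therefore succeeds with probability at least $(1-o(1))Tg(x)/n$. The values of $g$ are within a constant factor of one another, so discarding the exceptional event costs only a factor $1-o(1)$. Privacy now requires
$$\frac1L\ge(1-o(1))\frac Tn\int_\gamma^{1-\gamma}F_0\big((1-3\gamma)\min\{\delta M,1/\gamma\}\,\rho(x)\big)\,dx .$$

Pass to a subsequence on which $\delta M$ converges in $[0,\infty]$. As $\varepsilon\to0$ and then $\gamma\to0$, the ratio of this integral to $F(\delta M)$ tends to one. When the limit of $\delta M$ is zero, this follows from $F_0(t)\sim t$. Otherwise it follows from dominated convergence. This completes the proof of Theorem 1. Corollary 1 is deduced in Appendix A.3.

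## 8 The Threshold for Privacy

We now prove Theorem 2.

*Part 1.* Let $K=\lfloor2(1-3\gamma)M\rfloor$, and let $\Omega$ be the set of multiples of $1/T$ in $[0,\pi K]$. For $\omega\in\Omega$, the adversary computes
$$\hat m(\omega)=e^{\sigma^2\omega^2/2}\sum_{j=1}^ne^{i\omega U_j}.$$
There are $n\le2T$ terms, each of modulus at most $T^{1/2-\gamma}$, and $|\Omega|=T^{O(1)}$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$\Big|\hat m(\omega)-\sum_je^{i\omega Q_j}\Big|\le T^{1-\gamma/2}\quad\text{for all }\omega\in\Omega. \tag{8}$$

Call $x\in[0,1]$ *plausible* if some list of $n$ points in $[0,1]$ satisfies (8) in place of the queries and has at least $T'$ entries within $r$ of $x$. By Lemma 3, $X^*$ is plausible with probability $1-o(1)$.

Suppose that $x$ and $x'$ are both plausible. Subtracting the exponential sums of their lists gives
$$T'\,|e^{i\omega x}-e^{i\omega x'}|\le2(n-T')+o(T).$$
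Thus $n/T\ge1+|\sin(\omega|x-x'|/2)|-o(1)$ for all $\omega\in\Omega$. If $|x-x'|>\delta$, the argument of the sine runs from $0$ to at least $\pi(1-3\gamma)t-o(1)$, in steps of at most $1/T$. For small $\gamma$, this contradicts $n\le(\kappa-\eta)T$. So all plausible points lie in an interval of length $\delta$, and the adversary reports its midpoint.

*Part 2.* If $t\ge1/2$, use Replicated Bisection with $L=2$. Otherwise choose $\gamma$ with $(1+5\gamma)t<1/2$, and put $\delta_1=(1+\gamma)\delta$.

Tile $[0,1)$ by intervals of length $2\delta_1$, leaving a remainder of length $o(1)$. The learner finds the target's tile by bisection. She then runs Replicated Bisection on the two halves of the tile, down to length at most $\zeta$. This takes $O(\Lambda)$ queries and leaves two equally likely intervals, with midpoints $q_1$ and $q_2=q_1+\delta_1$. Reveal this pair to the adversary. Since $\zeta=o(\delta)$, the two intervals are more than $\delta$ apart.

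Center a block of length $b'=\min\{\sigma\Lambda,\sqrt b\}\to0$ at $(q_1+q_2)/2$. If the block protrudes from $[0,1]$, or the target lies in the remainder, the learner simply bisects. This happens with probability $o(1)$.

Otherwise, rescale the block to unit length. The noise remains weak, is at least $1/\Lambda$, and has resolution $(1+o(1))b'M$. Let $K$ now be the degree in Lemma 1 for the rescaled block. Let $v_1,v_2\in[0,\pi]$ be the preimages under $\psi$ of the rescaled midpoints, and put $h=v_2-v_1$. Since $\delta_1/b'\to0$, (2) gives $h\le(1+o(1))\pi\delta_1/b'$. Hence, for small $\varepsilon$,
$$Kh/2\le\pi(1+5\gamma)t<\pi/2 .$$

The Bernstein–Szegő inequality states that $g'^2+K^2g^2\le K^2\|g\|_\infty^2$ for every real trigonometric polynomial $g$ of degree at most $K$ (Borwein and Erdélyi, 1995, Section 5.1). Thus $\arcsin(g/\|g\|_\infty)$ is $K$-Lipschitz, and
$$|g(v_2)-g(v_1)|\le2\sin(Kh/2)\,\|g\|_\infty .$$
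By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda=\lambda_+-\lambda_-$ of total variation at most $2\sin(Kh/2)$ such that $\int g\,d\lambda=g(v_2)-g(v_1)$ for all such $g$. Taking $g=1$ shows that $\lambda_+$ and $\lambda_-$ have equal mass.

Add a unit atom at $v_1$ to $\lambda_+$, a unit atom at $v_2$ to $\lambda_-$, and $\gamma$ times the uniform measure to both. The resulting measures agree up to degree $K$, and have a common total mass
$$c\le1+\gamma+\sin(\pi(1+5\gamma)t).$$
Normalize them and map them to the block by $\psi$, obtaining $\nu_1$ and $\nu_2$. For $j=1,2$, we have $\nu_j(\{q_j\})\ge1/c$, and $\nu_1$ masks $\nu_j$ at $q_j$ by Lemma 1.

The learner now runs the long batch of Section 6.2, using the measure that belongs to the true interval. The proof of (3), with only two products, gives $\int\sup_xp(u\mid x)\,du\le1+o(1)$. Any estimate can succeed on at most one of the two equally likely intervals. The success probability is therefore at most $1/2+o(1)$. The strategy uses $(c+o(1))T$ queries, which is at most $(\kappa+\eta)T$ for small $\gamma$. ∎

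## 9 Generalizations

### 9.1 Arbitrary Noise Laws

Replace the variables $\sigma Z_i$ by independent copies of any fixed real random variable. No density or moments are assumed. Put $M_0=\ln T/(4\ln\ln T)$.

**Theorem 3.** *For every fixed noise law, the lower bound of Theorem 1 holds with $M_0$ in place of $M$ and with $\rho(x)=1/(\pi\sqrt{x(1-x)})$. For the noise density proportional to $(u-\sin u)/u^3$, the upper bound also holds with $M_0$ in place of $M$.*

Thus, for fixed $\delta$ and $L$, the complexity is asymptotic to $LT$ under every additive noise law. When $\delta M_0\to0$ and $L\delta M_0\to\infty$, the best law needs asymptotically half as many queries as a fixed Gaussian law.

*Proof.* The lower bound uses the noise law only through Lemma 4. In the strong-noise construction, take $\omega=1/\Lambda$. Then $K\omega\to0$, so the last term of (4) tends to zero by the continuity of $\chi$. The middle term is again $(1-3\gamma+o(1))\Lambda/2$.

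The upper bound uses the noise law only through Lemma 1, in which we set $\sigma=1$ and $\psi(v)=(1-\cos v)/2$. The stated density is entire. It satisfies $|\varphi(z)|\le Ce^{|\operatorname{Im}z|}/(1+|z|^2)$, and $\varphi(u)\ge1/(C(1+u^2))$ on the real line. Hence
$$|\varphi(u-z)|/p_\mu(u)\le C'(1+|z|^2)e^{|z|}$$
for every $\mu$ on $[0,1]$. This bound is $T^{o(1)}$ when $|z|=o(\Lambda)$, and it replaces (9) in Appendix A.1. Taking $e^a=\Lambda/\ln\Lambda$ in (10) gives $aK\sim(1+3\gamma)\Lambda/2$, and the first bound in (1) follows. The second follows from Cauchy's estimate as before. ∎

### 9.2 Queries Outside the Interval

A query outside $[0,1]$ has a known answer, but it can still serve as a decoy.

**Theorem 4.** *Allow queries anywhere in $\mathbb R$, with Gaussian noise. Suppose that $\sigma\ge T^{-O(1)}$ and that $M_1=\sqrt{\ln T}/(2\pi\sigma)\to\infty$. Then both bounds of Theorem 1 hold with $M_1$ in place of $M$ and with $\rho=1$.*

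For fixed $\sigma$, these uninformative queries lower the resolution from order $\ln T/\ln\ln T$ to order $\sqrt{\ln T}$.

*Proof.* For the lower bound, use the weak-noise functions of Lemma 4. They satisfy the required bound when $K=\lfloor2(1-3\gamma)M_1\rfloor$, and (5) holds for every real $q$ with $\theta(q)=\pi q$. The rest of Section 7 is unchanged.

For the upper bound, we may assume that $\sigma\ge1/\Lambda$, since otherwise Theorem 1 applies. Rescale the interval of length $\sigma\Lambda^2$ centered at $1/2$ to unit length. The noise becomes $\Lambda^{-2}$, which is weak, with resolution $(1+o(1))\sigma\Lambda^2M_1$. Apply the first construction in the proof of Proposition 1.

By (2), the target's range corresponds to an arc of length at most $(1+o(1))\pi/(\sigma\Lambda^2)$. It therefore meets at most $(1+o(1))M_1/\ell$ cells. Run Masked Bisection on the intersections of these cells with the target's range. ∎

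## 10 Concluding Remarks

We have determined the order of the query complexity for all $\sigma\ge T^{-O(1)}$, and its leading constant away from the transitions. Apart from the threshold in Theorem 2, we have not determined the constant when $b$, $\delta M$ or $L\delta M$ has a finite positive limit, or when $M$ stays bounded. The proof of Theorem 2 suggests that some of these constants are values of extremal problems for trigonometric polynomials at several points.

Our limits are taken in $\ln T$, so convergence is slow. Bounds that are accurate for moderate $\varepsilon$ would need a separate analysis.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $\nu$ and $\mu$ for the image measures. We first show that, if $z\in\mathbb C$ and $\operatorname{Re}z$ is within $o(b)$ of a point $y\in[0,1]$, then
$$\|\varphi(\cdot-z)/p_\mu\|_s\le T^{o(1)}\exp\big((\operatorname{Im}z)^2/2\sigma^2\big). \tag{9}$$

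Put $x=\operatorname{Re}z$. Then $|\varphi(u-z)|=\varphi(u-x)\exp((\operatorname{Im}z)^2/2\sigma^2)$. The map $\psi$ is Lipschitz and onto $[0,1]$, and $\tilde\mu$ dominates a multiple of the uniform measure. Hence $\mu$ gives mass $m\ge T^{-o(1)}$ to $[y-\sigma,y+\sigma]$. Restrict $\mu$ to this interval and use the convexity of $p\mapsto p^{1-s}$. This gives
$$\int\varphi(u-x)^sp_\mu(u)^{1-s}\,du\le m^{1-s}\sup_{|y'-y|\le\sigma}\int\varphi(u-x)^s\varphi(u-y')^{1-s}\,du .$$
The last integral equals $\exp(s(s-1)(x-y')^2/2\sigma^2)$. It is $T^{o(1)}$, because $|x-y'|=o(b)$ and $b^2/\sigma^2=\Lambda$. This proves (9).

Apply Cauchy's estimate on circles of radius $\sigma$. By (9), $\|\varphi'(\cdot-y)/p_\mu\|_s\le T^{o(1)}/\sigma$ whenever $|y-q|\le\zeta$. Since $e_q\le\int_{q-\zeta}^{q+\zeta}|\varphi'(\cdot-y)|\,dy$, we obtain $\|e_q/p_\mu\|_s\le T^{-3+o(1)}$. This proves the second bound in (1).

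For the first bound, expand the entire periodic function $g_u(v)=\varphi(u-\psi(v))$ in its Fourier series. The moments agree up to degree $K$, so
$$|p_\nu(u)-p_\mu(u)|\le2\sum_{|j|>K}|\hat g_u(j)| .$$
For $a>0$, shift the contour defining $\hat g_u(j)$ to the line $\operatorname{Im}v=-a\,\operatorname{sgn}j$. This produces a factor $e^{-a|j|}$. Summing over $j$ and applying Minkowski's inequality gives
$$\|p_\nu/p_\mu-1\|_s\le\frac4a\,e^{-aK}\max_{|\operatorname{Im}v|=a}\|\varphi(\cdot-\psi(v))/p_\mu\|_s. \tag{10}$$

*Weak noise.* Take $a=\pi b$. Then $1/a=T^{o(1)}$ and $aK\sim(1+3\gamma)\Lambda$. For real $v$,
$$\psi(v\pm ia)=\psi(v)\pm ia\psi'(v)+O(b^2).$$
The real part is within $o(b)$ of $[0,1]$. By (2), the imaginary part has modulus at most $(1+\gamma+o(1))b$. By (9), the right side of (10) is at most
$$T^{-(1+3\gamma)+(1+\gamma)^2/2+o(1)}=T^{-1/2-2\gamma+\gamma^2/2+o(1)}\le T^{-1/2-\gamma}.$$

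*Strong noise.* Take $e^a=b/\ln b$. Then $a\to\infty$ and $aK\sim(1+3\gamma)\Lambda/2$. For real $v$, we have $|\psi(v\pm ia)-\psi(v)|\le e^a=o(b)$. By (9), the right side of (10) is at most $T^{-(1+3\gamma)/2+o(1)}\le T^{-1/2-\gamma}$. ∎

### A.2 Proof of Lemma 2

The products $\Pi_k=\prod_{i\le k}(\xi_i/\mathbb E\xi_i)$ form a martingale. By independence, its $i$th increment has $L^s$ norm at most $3T^{-1/2-\gamma}\|\Pi_{i-1}\|_s$.

For martingale differences $d_i$ and $s\ge2$, the square-function inequality of Burkholder (1973), together with Minkowski's inequality, gives $\|\sum_id_i\|_s^2\le C_s\sum_i\|d_i\|_s^2$. Therefore
$$\|\Pi_k-1\|_s\le O(T^{-\gamma})\max_{i<k}\|\Pi_i\|_s .$$
For small $\varepsilon$, induction gives $\|\Pi_k\|_s\le2$ for all $k$, and so $\|\Pi_m-1\|_s=O(T^{-\gamma})$. Finally, $\prod_i\mathbb E\xi_i=1+O(1/T)$. ∎

### A.3 Proof of Corollary 1

For weak or strong noise, both assertions follow from Theorem 1. Indeed, $F(t)=\Theta(\min\{t,1\})$, with $F(t)\sim t$ at zero and $F(t)\to1$ at infinity.

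For general $\sigma$, suppose that $N_\sigma/(PT)$ tends to $0$ or $\infty$ along a subsequence. After passing to a further subsequence, only two cases remain. In both we use that $N_\sigma$ is nonincreasing in $\sigma$, since the adversary can add noise herself.

In the first case, $b$ has a finite positive limit. Let $w\to\infty$ arbitrarily slowly. Then $\sigma/w$ is weak and $\sigma w$ is strong. By the concavity of $\ln(1+x)$, their resolutions are within a factor $w$ of $M$. Hence $N_\sigma/(PT)$ lies between constant multiples of $1/w$ and $w$. This is a contradiction if $w$ grows slowly enough.

In the second case, $\ln\sigma/\Lambda$ is bounded below by a positive constant. Then $M$ and $P$ are bounded. The noise level $T^{1/w}\le\sigma$ is strong and has resolution $O(w)$. Thus $T\le N_\sigma\le O(wT)$ for arbitrarily slow $w\to\infty$, which is again a contradiction. ∎
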